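# Root cause analysis by elimination: sharp thresholds under unknown cross-stream dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how early the first of $K$ dependent data streams must change for a distribution-free confidence set to single it out. We give a polynomial-time procedure that never estimates the dependence. It has finite-sample coverage whenever the observation vectors before the first change are exchangeable and the root stream is exchangeable after it.

We then find the required lead to first order as $K\to\infty$, for data that are independent over time and in which every stream changes once, away from the ends of the record. On a finite alphabet, with changes of non-vanishing size, there is a sharp threshold for *every* joint law of the non-root streams whose one-stream conditional probabilities are bounded below. It is the longest time for which some non-root stream imitates its own post-change distribution by chance. Our procedure succeeds above this threshold. Below it, when the non-root streams change together, every procedure with the same coverage guarantee fails, even one designed for the true law.

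On general spaces, when the non-root streams respond identically to a common latent state, the threshold is $\log K/I$. Here $I$, assumed finite, is the cost of a Schrödinger bridge problem. For Gaussian mean shifts with common correlation $\rho$, this is $1-\rho$ times the worst-case lead that Bonferroni aggregation needs.

## 1 Introduction

In this paper, we study root cause analysis for data streams that monitor one system. When such a system fails, its monitors change one after another, and the first to change is the natural place to begin an investigation. Hore and Ramdas (2026a) formalized this task and gave a conformal method, CROC, that returns a confidence set for the first stream. CROC requires independent streams. Monitors of one system are rarely independent, because they share its load and its environment. We ask what this unknown dependence does to the difficulty of the problem, and whether one method can be optimal across dependence structures.

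Formally, we observe an array $\mathbf X=(X_{i,k})_{i\in[n],k\in[K]}$ with entries in a Polish space $\mathcal X$, where $[m]=\{1,\dots,m\}$. Column $k$ is the $k$-th stream, and row $i$ holds the observations at time $i$. If stream $k$ changes after time $\xi_k$, then the *root* is $k_\star=\arg\min_k\xi_k$ and the *onset* is $\tau=\xi_{k_\star}$. The *lead* of the root is
$$\Delta=\min_{k\ne k_\star}\xi_k-\tau .$$

### 1.1 Distribution-free root cause analysis under dependence

Coverage will rest on the following condition alone.

**Assumption 1.** For some $\tau\in[n-1]$ and $k_\star\in[K]$:

1. the law of $\mathbf X$ is invariant under permutations of its first $\tau$ rows;
2. $(X_{\tau+1,k_\star},\dots,X_{n,k_\star})$ is exchangeable.

The entries of a row may be arbitrarily dependent. After the onset, the other streams may do anything, including changing at once.

**Definition 1.** A possibly randomized set $\mathcal C(\mathbf X)\subseteq[K]$ is *valid at level $1-\alpha$* if $\mathbb P(k_\star\in\mathcal C)\ge1-\alpha$ for every law and every pair $(\tau,k_\star)$ satisfying Assumption 1. A sequence of sets *isolates the root* if $\mathbb P(\mathcal C\subseteq\{k_\star\})\to1$.

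A valid sequence that isolates the root equals $\{k_\star\}$ with probability at least $1-\alpha-o(1)$.

Assumption 1 is implied by the main model of Hore and Ramdas (2026a), which has independent streams with exchangeable segments. In that model they prove isolation when the densities are known and $\Delta/(K\log K)\to\infty$.

They also consider a second model, which constrains each stream separately and leaves the joint law free. For it they propose a Bonferroni rule, CONCH-agg, and a refinement that needs known groups of independent streams. They list efficiency under structured dependence as an open direction. Their second model neither contains nor is contained in ours, and we compare the two in Section 6.

Their work builds on conformal localization of a single changepoint (Dandapanthula and Ramdas, 2025; Hore and Ramdas, 2026b), which was later developed through exchangeability tests on nested windows (Hore and Ramdas, 2026c). Yu et al. (2026) adapt CROC to contaminated independent streams. Jain and Bhattacharjee (2026) obtain root-cause sets for dependent streams from joint permutations. We know of no earlier sharp threshold for this problem under dependence. In Gaussian sparse detection, correlation is known to help tests that are built to use it (Hall and Jin, 2010; Kotekal and Gao, 2023). Here the full first-order benefit goes to a method whose tests each involve one stream.

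### 1.2 Our contributions

The first result below holds in finite samples. The others concern $K\to\infty$, with independent rows and one change per stream away from the ends of the record.

- We give a procedure that is valid under Assumption 1. It uses no knowledge of the distributions or of their dependence, and its cost is linear in $K$ and polynomial in $n$ (Theorem 3.1).

- Our main result is that this one procedure is first-order optimal for a very large class of dependence structures (Theorem 4.1). We assume a finite alphabet, changes of non-vanishing size, and conditional probabilities bounded below. No symmetry, sparsity or decay of correlations is assumed. The procedure isolates the root once $\Delta\ge(1+\varepsilon)\Delta^*$, where $\Delta^*$ is a functional of the law that we call the mimicry length. If the non-root streams change together and $\Delta\le(1-\varepsilon)\Delta^*$, no valid procedure does so.

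- On general spaces, with non-root streams that respond identically to a common latent state, the threshold is $\log K/I$ for a Schrödinger bridge cost $I$, assumed finite (Theorem 5.1). This lower bound holds even against procedures that are valid only for independent rows with one change per stream.

- For streams with common marginals, any procedure valid in the second model of Hore and Ramdas (2026a) needs a worst-case lead of $\log K$ over the marginal Kullback–Leibler divergence, whatever the true dependence (Proposition 6.1). This exceeds our threshold by a factor that can be arbitrarily large.

**Organization of the paper.** Section 2 describes the procedure and Section 3 gives its validity. Section 4 contains the general optimality theorem, and Section 5 treats latent states. Section 6 compares with Bonferroni aggregation, and Section 7 discusses limitations. All proofs are in the appendix.

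## 2 Methodology

### 2.1 Background: testing exchangeability in a single stream

Let $B_1,B_2,\dots$ enumerate a countable algebra that generates the Borel sets of $\mathcal X$. If $\mathcal X$ is finite, list the singletons first. Put $w_j=1/(j(j+1))$, so that $\sum_jw_j=1$.

For a sequence $y=(y_1,\dots,y_N)$, we compare a *window* of length $r$ at offset $u$ with a *reference* block made of the last $q$ entries:
$$
d_{u,r,q,\ell}=\frac1r\sum_{i=u+1}^{u+r}\mathbf 1\{y_i\in B_\ell\}-\frac1q\sum_{i=N-q+1}^{N}\mathbf 1\{y_i\in B_\ell\}.
$$
Define the scan $p$-value
$$
p(y)=\min\left\{1,\ \min_{u,r,q,\ell}\frac{2\exp(-r\,d_{u,r,q,\ell}^2/2)}{w_{u+1}w_rw_qw_\ell}\right\},\tag{2.1}
$$
where $u\ge0$, $1\le r\le q$, $u+r+q\le N$ and $\ell\le N$. This is a weighted Bonferroni combination of Hoeffding bounds, and it is super-uniform when $y$ is exchangeable (Appendix A.1).

### 2.2 Root cause analysis by elimination

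If stream $k$ is the root and the onset is $s$, then stream $k$ is exchangeable after time $s$, and every stream is exchangeable up to time $s$. We test these two statements with
$$
p^{\to}_{k,s}=p(X_{s+1,k},\dots,X_{n,k}),\qquad p^{\leftarrow}_{k,s}=p(X_{s,k},\dots,X_{1,k}).
$$
A small $p^\to_{k,s}$ is an *alibi* for stream $k$: it is evidence that the stream had not yet changed at time $s$.

Testing the second statement in all $K$ streams would incur a Bonferroni factor of $K$. We avoid it by naming as the *suspect* at time $u$ the stream with the weakest alibi,
$$
\hat\jmath(u)=\arg\max_{j\in[K]}p^\to_{j,u},
$$
with ties going to the smallest index. This choice uses only the rows after $u$. For $u\le\tau$, we can therefore test the suspect's first $u$ observations with no correction for selection. The onset $p$-value is
$$
b_s=\min\left\{1,\ 2\min_{u\le s}\frac{p^\leftarrow_{\hat\jmath(u),u}}{w_{s-u+1}},\ 2K\min_{j\in[K]}p^\leftarrow_{j,s}\right\}.\tag{2.2}
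$$
The last term serves only to reject onsets that are far too late.

**Algorithm 1: root cause analysis by elimination**

1. Compute $p^\to_{k,s}$ and $p^\leftarrow_{k,s}$ for all $k\in[K]$ and $s\in[n-1]$.
2. Compute $\hat\jmath(s)$ and $b_s$ for all $s\in[n-1]$.
3. Set $p_{(k)}=\max_{s\in[n-1]}\min\{1,\,2p^\to_{k,s},\,2b_s\}$.
4. Return $\mathcal K_{1-\alpha}=\{k\in[K]:p_{(k)}>\alpha\}$.

With cumulative counts, a brute-force implementation takes $O(Kn^5)$ arithmetic operations and membership tests. Unconstrained CROC, by comparison, tests $n^K$ configurations.

## 3 Finite-sample validity

**Theorem 3.1 (Validity).** *For all $n$, $K$ and $\alpha\in(0,1)$, the set $\mathcal K_{1-\alpha}$ is valid at level $1-\alpha$ in the sense of Definition 1.*

The proof allows (2.1) to be replaced by any exchangeability $p$-value, such as a permutation $p$-value with a pretrained score. The power results below use (2.1).

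## 4 Optimality under unknown dependence

We consider a sequence of problems indexed by $n$, with $K=K_n\to\infty$ and $\alpha$ fixed. The root is labelled $1$. All laws and changepoints may depend on $n$ unless stated otherwise.

**Assumption 2.** The rows are independent, and the first $\tau$ rows are identically distributed. The entry $X_{i,k}$ has law $\mu_k$ for $i\le\xi_k$ and law $\nu_k$ for $i>\xi_k$. Also $\tau=\xi_1<\min_{k\ge2}\xi_k$, and
$$
\frac{\min\{\tau,\ n-\max_k\xi_k\}}{\log(nK)}\to\infty .
$$

This implies Assumption 1. We call the configuration *synchronous* if $\xi_2=\dots=\xi_K=\tau+\Delta$.

**Assumption 3.** The alphabet $\mathcal X$ is fixed and finite. For $\tau<i\le\tau+\Delta$, the vectors $(X_{i,2},\dots,X_{i,K})$ have a common law $Q$. There are constants $\gamma,\eta>0$, not depending on $n$, such that:

1. $\|\mu_k-\nu_k\|_\infty\ge\gamma$ for all $k\in[K]$;
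2. $Q(x_k\mid x_{-k})\ge\eta$ for all $k\ge2$ and all $x$.

The second condition is known as *finite energy* (Newman and Schulman, 1981). It holds for Markov random fields with bounded total interaction at each site. It also holds for any law whatsoever once each entry is independently replaced, with a small fixed probability, by a uniform symbol.

### 4.1 The mimicry length

Let $Y_1,Y_2,\dots$ be independent draws from $Q$. Let $T_{k,m}$ be the empirical law of $Y_{1,k},\dots,Y_{m,k}$, and put
$$
D_m=\min_{2\le k\le K}\|T_{k,m}-\nu_k\|_\infty .
$$

**Definition 2.** The *mimicry length* is
$$
\Delta^*=\max\{m\ge1:\ \mathbb P(D_m\le1/m)\ge1/2\}.
$$

Thus $\Delta^*$ is the longest duration over which some unchanged stream is likely to reproduce its own post-change frequencies, up to rounding. It is a many-stream relative of the longest atypical run of Erdős and Rényi (1970).

**Theorem 4.1 (Sharp threshold).** *Suppose Assumptions 2 and 3 hold, and fix $\varepsilon\in(0,1)$.*

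*(i) If $\Delta\ge(1+\varepsilon)\Delta^*$, then $\mathbb P(\mathcal K_{1-\alpha}\subseteq\{1\})\to1$.*

*(ii) If the configuration is synchronous and $\Delta\le(1-\varepsilon)\Delta^*$, then every sequence $\mathcal C$ that is valid at level $1-\alpha$ in the sense of Definition 1 satisfies*
$$
\limsup_{n\to\infty}\mathbb P(\mathcal C\subseteq\{1\})\le\alpha .
$$

The competitor in (ii) may be designed with full knowledge of the true law. The bound $\alpha$ is already attained by ignoring the data and returning the empty set with probability $\alpha$.

The two parts depend on different events. Algorithm 1 needs every non-root stream to stay a constant distance from its post-change law. The lower bound needs some stream to imitate that law so exactly that no test can tell. The main step, Lemma A.2, shows that these requirements have the same threshold for every $Q$ with finite energy.

The idea is that one rough imitator over $m$ steps forces exponentially many rough imitators over $(1-\varepsilon)m$ steps. One sweep of a Gibbs sampler, which leaves the law unchanged, then turns one of them into an exact imitator. This adapts the sprinkling technique from random graphs (Ajtai, Komlós and Szemerédi, 1982).

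### 4.2 Evaluating the threshold

Theorem 4.1 reduces the statistical question to a computation about $Q$. We give general bounds and one exact evaluation.

**Proposition 4.2.** *Suppose Assumption 3 holds.*

*(i) We have*
$$
\left\lfloor\frac{\log(K-1)}{\log(1/\eta)}\right\rfloor\le\Delta^*\le(1+o(1))\frac{\log K}{\min_{k\ge2}\mathrm{KL}(\nu_k\|\mu_k)} .
$$

*(ii) Suppose that under $Q$ the streams form $N_1$ independent modules of equal size, with $\log N_1/\log K\to\kappa\in(0,1]$. Each module has its own latent state $Z\sim\pi$ on a finite set. Given $Z$, its streams are i.i.d. from $P_0(\cdot\mid Z)$. Suppose $\pi$ and $P_0$ are fixed and strictly positive, and $\nu_k=\nu$ is fixed. Then $\Delta^*\sim\log K/I_\kappa$, where*
$$
I_\kappa=\min_{R:\,R_X=\nu}\max\left\{\frac{\mathrm{KL}(R_Z\|\pi)}{\kappa},\ \mathrm{KL}(R\|\pi\otimes P_0)\right\}.
$$
*Here $R$ ranges over laws of $(Z,X)$, with marginals $R_Z$ and $R_X$.*

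With $\mu=\pi P_0$ we have $I_1=\mathrm{KL}(\nu\|\mu)$, and $\kappa=1$ includes independent streams. So for common marginals, independence attains the upper bound in (i). In this setting, dependence can only shorten the required lead to first order. The two-level formula in (ii) has the same origin as that of the generalized random energy model (Derrida, 1985).

## 5 Streams driven by a common latent state

We now return to a general Polish space $\mathcal X$.

**Assumption 4.** Latent states $Z_1,\dots,Z_n$ are i.i.d. from a law $\pi$ on a Polish space. Given these states, the entries of $\mathbf X$ are independent. For $k\ge2$, the entry $X_{i,k}$ has conditional law $P_0(\cdot\mid Z_i)$ if $i\le\xi_k$, and $P_1(\cdot\mid Z_i)$ otherwise. The root follows the same scheme with its own two kernels. The law $\pi$ and the kernels do not depend on $n$. The marginals $\mu=\pi P_0$ and $\nu=\pi P_1$ differ, and so do $\mu_1$ and $\nu_1$.

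Define
$$
I=\inf\{\mathrm{KL}(R\|\pi\otimes P_0):\ R_Z=\pi,\ R_X=\nu\}.\tag{5.1}
$$
This is the static Schrödinger bridge problem, a form of entropic optimal transport (see Léonard, 2014). Data processing and the choice $R=\pi\otimes P_1$ give
$$
0<\mathrm{KL}(\nu\|\mu)\le I\le\int\mathrm{KL}\big(P_1(\cdot\mid z)\,\|\,P_0(\cdot\mid z)\big)\,\pi(dz).\tag{5.2}
$$

The constraint $R_Z=\pi$ has a simple meaning. Among many streams, one can be lucky. But there is only one latent sequence, and it is typical. An imitator must therefore reach $\nu$ through its own noise, with no help from the latent state.

For the lower bound we use a much smaller class than that of Assumption 1. Let $\mathcal P_{\rm row}$ consist of the laws with the following properties:

- the rows are independent, and are identically distributed between consecutive changepoints;
- each stream changes its marginal law exactly once;
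- the earliest changepoint is unique.

**Theorem 5.1.** *Suppose Assumptions 2 and 4 hold and $I<\infty$. Fix $\varepsilon\in(0,1)$.*

*(i) If $\Delta\ge(1+\varepsilon)\log K/I$, then $\mathbb P(\mathcal K_{1-\alpha}\subseteq\{1\})\to1$.*

*(ii) If the configuration is synchronous and $\Delta\le(1-\varepsilon)\log K/I$, then $\limsup_n\mathbb P(\mathcal C\subseteq\{1\})\le\alpha$ for every sequence $\mathcal C$ with coverage at least $1-\alpha$ over $\mathcal P_{\rm row}$.*

The threshold does not depend on the size of the root's own fixed change. It depends on $P_1$ only through $\nu$, so it is unaffected by how the streams are coupled after they have changed.

**Example (equicorrelated Gaussian streams).** Let $\pi=\mathcal N(0,\rho)$ with $0\le\rho<1$, let $P_0(\cdot\mid z)=\mathcal N(z,1-\rho)$, and let the change shift the mean by $\theta\ne0$. Any $R$ in (5.1) satisfies
$$
\mathrm{KL}(R\|\pi\otimes P_0)\ge\frac{\mathbb E_R\big[(\mathbb E_R[X\mid Z]-Z)^2\big]}{2(1-\rho)}\ge\frac{\theta^2}{2(1-\rho)} .
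$$
This matches the upper bound in (5.2). The threshold is therefore
$$
\frac{2(1-\rho)\log K}{\theta^2}.\tag{5.3}
$$

## 6 Comparison with Bonferroni aggregation

Let $\mathcal P_{\rm marg}$ consist of the laws under which each stream, taken alone, is i.i.d. on either side of a single changepoint, with a unique earliest changepoint. The joint law is unrestricted. CONCH-agg, run without constraints on the configuration, has coverage over $\mathcal P_{\rm marg}$ for every choice of scores. This guarantee rules out any gain from dependence.

**Proposition 6.1.** *Fix $\varepsilon\in(0,1)$ and $\mu\ne\nu$ with $\mathrm{KL}(\nu\|\mu)<\infty$. Let $1\le\Delta\le(1-\varepsilon)\log K/\mathrm{KL}(\nu\|\mu)$ and $\tau+\Delta+1<n$. For each $j<K$, let $\mathbb P_j\in\mathcal P_{\rm marg}$ be any law under which every stream changes from $\mu$ to $\nu$, with $\xi_j=\tau$, $\xi_K=\tau+\Delta$, and all other changepoints at $\tau+\Delta+1$. If $\mathcal C$ has coverage at least $1-\alpha$ over $\mathcal P_{\rm marg}$, then as $K\to\infty$,*
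$$
\frac1{K-1}\sum_{j<K}\mathbb P_j(\mathcal C\subseteq\{j\})\le\alpha+o(1).
$$

Take the Gaussian example, with the root following the same kernels as the other streams. Every such procedure needs a worst-case lead of $2\log K/\theta^2$, against (5.3) for Algorithm 1. The ratio $1/(1-\rho)$ is unbounded. Grouping independent streams does not help, since no two streams are independent when $\rho>0$.

## 7 Discussion

Under the conditions of Theorems 4.1 and 5.1, the root can be isolated once its lead exceeds the time for which another stream can imitate a change. The dependence determines that time, but the analyst does not need to learn it.

The results have several limits.

- Theorem 4.1 is proved only for finite alphabets. Its lower bound uses the freedom that Assumption 1 gives the non-root streams. We do not claim it for procedures valid only over $\mathcal P_{\rm row}$, although Theorem 5.1 gives that stronger converse for a common latent state.
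- The lower bounds in both theorems concern synchronous configurations. Staggered ones may be easier.
- Isolation requires every stream to change. A stream that stays i.i.d. satisfies the second part of Assumption 1, so every valid set retains it with probability at least $1-\alpha$.
- The thresholds are first-order, and (2.1) is conservative in small samples. We report no numerical experiments.

Sharp thresholds under serial dependence are not addressed here.

## References

Ajtai, M., J. Komlós and E. Szemerédi (1982). Largest random component of a $k$-cube. *Combinatorica* 2, 1–7.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Dandapanthula, S. and A. Ramdas (2025). Offline changepoint localization using a matrix of conformal p-values. arXiv:2505.00292.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46, 401–407.

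Erdős, P. and A. Rényi (1970). On a new law of large numbers. *J. Analyse Math.* 23, 103–111.

Hall, P. and J. Jin (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38, 1686–1732.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hore, R. and A. Ramdas (2026a). Distribution-free root cause analysis. arXiv:2605.21627.

Hore, R. and A. Ramdas (2026b). Conformal changepoint localization. arXiv:2602.06267.

Hore, R. and A. Ramdas (2026c). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jain, A. and A. Bhattacharjee (2026). Distribution-free changepoint inference for rainfall patterns. arXiv:2609.13594.

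Kotekal, S. and C. Gao (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 1533–1574.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Newman, C. M. and L. S. Schulman (1981). Infinite clusters in percolation models. *J. Stat. Phys.* 26, 613–628.

Yu, S., M. Zhu, P. Popovski, J. Kang and O. Simeone (2026). Conformal changepoint localization and root cause analysis with corrupted observations. arXiv:2607.26481.

## A Proofs

We use three standard facts.

- **Hoeffding (1963).** The mean of $r$ values in $[0,1]$, drawn independently or without replacement, deviates from its expectation by at least $x$ in a given direction with probability at most $e^{-2rx^2}$.
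- **McDiarmid (1989).** The same bound holds for a function of $r$ independent variables that moves by at most $1/r$ when one variable is changed.
- **Method of types** (Cover and Thomas, 2006, Section 11.1). On a finite alphabet, the *type* of a sequence is its empirical law. There are at most $(m+1)^{|\mathcal X|}$ types of length $m$. The $\mu^{\otimes m}$-probability of type $t$ lies between $(m+1)^{-|\mathcal X|}e^{-m\mathrm{KL}(t\|\mu)}$ and $e^{-m\mathrm{KL}(t\|\mu)}$.

By rounding, every law on a finite alphabet is within $1/m$, in $\|\cdot\|_\infty$, of some type of length $m$.

### A.1 Proof of Theorem 3.1

Let $y$ be exchangeable, and fix $(u,r,q,\ell)$. Condition on the multiset of the $r+q$ entries in the window and the reference. The window is then a sample without replacement from this multiset.

The statistic $d_{u,r,q,\ell}$ equals $(r+q)/q\le2$ times the difference between the window frequency and the pooled frequency. Hence $\mathbb P(|d_{u,r,q,\ell}|\ge x)\le2e^{-rx^2/2}$. The weights in (2.1) sum to at most one, so $p(y)$ is super-uniform by a union bound.

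Under Assumption 1, it follows that $p^\to_{k_\star,\tau}$ and every $p^\leftarrow_{j,\tau}$ are super-uniform. For $u\le\tau$, the first $u$ rows are exchangeable given the later rows, and $\hat\jmath(u)$ is a function of the later rows. So $p^\leftarrow_{\hat\jmath(u),u}$ is super-uniform too. By (2.2), for $x<1$,
$$
\mathbb P(b_\tau\le x)\le\frac x2\sum_{u\le\tau}w_{\tau-u+1}+K\cdot\frac{x}{2K}\le x .
$$
If $p_{(k_\star)}\le\alpha$, then $p^\to_{k_\star,\tau}\le\alpha/2$ or $b_\tau\le\alpha/2$. This has probability at most $\alpha$. $\square$

### A.2 A sufficient condition for isolation

Write $\|\lambda\|_L=\max_{\ell\le L}|\lambda(B_\ell)|$. Let $\hat T_k(a,b]$ be the empirical law of stream $k$ in rows $a+1,\dots,b$.

**Lemma A.1.** *Suppose Assumption 2 holds. Suppose there are constants $\delta,c_1,c_2>0$ and $L\in\mathbb N$, and integers $g,m\ge c_1\log K$ with $g+m\le\min\{\Delta,c_2\log K\}$, such that $\|\mu_k-\nu_k\|_L\ge\delta$ for all $k\in[K]$ and*
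$$
\mathbb P\Big(\min_{k\ge2}\|\hat T_k(\tau+g,\tau+g+m]-\nu_k\|_L\ge\delta\Big)\to1.\tag{A.1}
$$
*Then $\mathbb P(\mathcal K_{1-\alpha}\subseteq\{1\})\to1$.*

*Proof.* Set
$$
t=\tau+g,\qquad V=K^{c_1\delta^2/32},\qquad A=\max\{c_2,24/\delta^2\},\qquad r_v=\lceil A\log(Kv)\rceil\quad(v\in[n]).
$$
For large $n$, every $r_v$ lies between $\max\{L,g,m\}$ and $\min\{\tau,n-\max_k\xi_k\}$. Also $r_v\le v$ whenever $v>V$.

**Step 1: a good event.** Call an i.i.d. block *accurate* if its empirical law is within $\delta/4$ of its marginal in $\|\cdot\|_L$. A block of length $r_v$ is inaccurate with probability at most $2Le^{-r_v\delta^2/8}\le2L(Kv)^{-3}$. Consider these blocks:

- the first $r_v$ and the last $r_v$ entries of each stream, for $v\in[n]$;
- rows $(t-v,t-v+r_v]$ of each stream $k\ge2$, for $V<v<t$;
- rows $(t+v-r_v,t+v]$ of the root, for $V<v<n-t$;
- rows $(\tau,t]$ of the root.

Each lies on one side of its stream's changepoint. Since $\sum_{k,v}(Kv)^{-3}\to0$ and $g\to\infty$, all are accurate with probability tending to one. We work on this event and on the event in (A.1).

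Since $1/w_j\le2j^2$, a window and a reference whose empirical laws differ by at least $\delta/2$ in $\|\cdot\|_L$ give
$$
p(y)\le32L^2(u+1)^2q^4e^{-r\delta^2/8}.\tag{A.2}
$$
We will use the two limits
$$
(V+1)^2r_1^4K^{-c_1\delta^2/8}\to0,\qquad \max_vKr_v^4e^{-r_v\delta^2/8}\to0 .\tag{A.3}
$$
The second holds because $\log K\le r_v\delta^2/24$.

**Step 2: every non-root stream has an alibi up to time $t$.** Fix $k\ge2$ and $s=t-v\ge1$ with $v\ge0$.

If $v\le V$, take rows $(t,t+m]$ as the window, at offset $v$, and the last $r_1$ entries as the reference. If $v>V$, take rows $(s,s+r_v]$ as the window and the last $r_v$ entries as the reference. In both cases the two empirical laws differ by at least $\delta/2$. By (A.2) and (A.3), there is a deterministic $\epsilon_n\to0$ such that
$$
p^\to_{k,s}\le\epsilon_n\qquad\text{for all }k\ge2\text{ and }s\le t.
$$

The root is i.i.d. after time $t$, so $\mathbb P(p^\to_{1,t}\le\epsilon_n)\le\epsilon_n$. We may therefore also assume $\hat\jmath(t)=1$.

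**Step 3: every onset after $t$ is rejected.** Let $s=t+v$ with $v\ge1$.

If $v\le V$, bound $p^\leftarrow_{1,t}$ using the window $(\tau,t]$ and the first $r_1$ rows as the reference. Then $b_s\le2p^\leftarrow_{1,t}/w_{v+1}$, which tends to zero uniformly by (A.2) and the first limit in (A.3).

If $v>V$, bound $p^\leftarrow_{1,s}$ using the window $(s-r_v,s]$ and the first $r_v$ rows. Then $b_s\le2Kp^\leftarrow_{1,s}$, which tends to zero uniformly by the second limit.

Steps 2 and 3 show that $\max_{k\ge2}p_{(k)}\to0$ in probability. $\square$

### A.3 From a rough imitator to an exact one

Changing one row moves $D_m$ by at most $1/m$. By McDiarmid's inequality, every median of $D_m$ is within $m^{-1/2}$ of its mean, and $D_m$ concentrates around that mean. So for fixed $\delta>0$, uniformly over $K$, $Q$ and $(\nu_k)$ as $m\to\infty$,
$$
\begin{aligned}
\mathbb P(D_m\le\delta)\ge\tfrac12\ &\Longrightarrow\ \mathbb P(D_m\le2\delta)=1-o(1),\\
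\mathbb P(D_m\le\delta)<\tfrac12\ &\Longrightarrow\ \mathbb P(D_m\le\delta/2)=o(1).
\end{aligned}\tag{A.4}
$$

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$ and suppose Assumption 3 holds. There is a $\delta\in(0,\gamma/6]$, depending only on $(\varepsilon,\gamma,\eta,|\mathcal X|)$, with the following property. Suppose $\mathbb P(D_m\le\delta)\ge1/2$, and let $m'=\lfloor(1-\varepsilon)m\rfloor$. For each $k\ge2$, let $t_k$ be any type of length $m'$ with $\|t_k-\nu_k\|_\infty\le\delta$. Then*
$$
\mathbb P(T_{k,m'}=t_k\text{ for some }k\ge2)=1-o(1)
$$
*as $m\to\infty$, uniformly over $K$, $Q$, $(\nu_k)$ and $(t_k)$.*

*Proof.* Put $\beta=\varepsilon\gamma^2/4$. Choose $\delta\le\gamma/6$ so small that
$$
2|\mathcal X|\delta\log\frac1{\delta\eta}+\log\frac1{1-\delta}\le\frac\beta2 .\tag{A.5}
$$

**Step 1: one stream imitates on both parts of a split.** Let $k^\circ$ be the smallest index attaining $D_m$. Neither $k^\circ$ nor $T_{k^\circ,m}$ changes when the rows are permuted. So given both, column $k^\circ$ is uniform over the sequences of that type.

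By Hoeffding's inequality, its types on the first $m'$ rows and on the last $m-m'$ rows are both within $\delta$ of $T_{k^\circ,m}$ with probability $1-o(1)$. Combining this with (A.4), with probability $1-o(1)$ some stream $k$ has both types within $3\delta$ of $\nu_k$.

**Step 2: many streams imitate on the first part.** Let
$$
G=\{k\ge2:\|T_{k,m'}-\nu_k\|_\infty\le3\delta\}.
$$
Fix $k$ and a symbol $x$ with $|\mu_k(x)-\nu_k(x)|\ge\gamma$. For the type on the last $m-m'\ge\varepsilon m$ rows to be within $3\delta\le\gamma/2$ of $\nu_k$, the frequency of $x$ must deviate from its mean by at least $\gamma/2$ in a given direction. This has probability at most $e^{-\varepsilon m\gamma^2/2}=e^{-2\beta m}$.

The last rows are independent of $G$. Step 1 and a union bound over $G$ therefore give
$$
\mathbb P(|G|\le e^{\beta m})\le o(1)+e^{\beta m}e^{-2\beta m}=o(1).
$$

**Step 3: resampling.** Keep the first $m'$ rows. Visit the columns $k=2,\dots,K$ in order, and within each column visit every entry once. At each visit, with probability $\delta$, redraw the entry from its conditional law under $Q$ given the current rest of its row. Each visit preserves $Q^{\otimes m'}$, so the final array has the same law as the initial one.

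Column $k$ is altered only during its own turn. If $k\in G$, then $\|T_{k,m'}-t_k\|_\infty\le4\delta$. The column can thus be given type $t_k$ by changing at most $2|\mathcal X|\delta m$ entries.

Condition on the initial array and on all earlier turns. By finite energy and (A.5), the probability of making exactly these changes is at least
$$
(\delta\eta)^{2|\mathcal X|\delta m}(1-\delta)^m\ge e^{-\beta m/2}.
$$
The probability that no column ends with its target type is therefore at most
$$
\mathbb P(|G|\le e^{\beta m})+\exp(-e^{\beta m/2})=o(1).\qquad\square
$$

### A.4 Proof of Proposition 4.2

**Part (i).** For each $k$, fix a sequence of length $m$ whose type is within $1/m$ of $\nu_k$. Given all other columns, column $k$ equals this sequence with probability at least $\eta^m$. Revealing the columns one at a time gives
$$
\mathbb P(D_m>1/m)\le(1-\eta^m)^{K-1}.
$$
This is below $1/2$ when $(K-1)\eta^m\ge1$, which proves the lower bound.

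Let $I_{\min}=\min_{k\ge2}\mathrm{KL}(\nu_k\|\mu_k)$. Finite energy gives $\mu_k(x)\ge\eta$, and Pinsker's inequality then yields $2\gamma^2\le I_{\min}\le\log(1/\eta)$. The map $(t,\mu)\mapsto\mathrm{KL}(t\|\mu)$ is uniformly continuous on $\{\mu\ge\eta\}$. A union bound over streams and types gives
$$
\mathbb P(D_m\le1/m)\le K(m+1)^{|\mathcal X|}e^{-m(I_{\min}-o(1))}.
$$
For each $\varepsilon>0$, this tends to zero uniformly over $m\ge(1+\varepsilon)\log K/I_{\min}$.

**Part (ii).** Let $R$ be a joint type of length $m$ for a pair $(Z,X)$. The probability that some stream has joint type $R$ with its module's latent sequence is at most
$$
\min\left\{N_1e^{-m\mathrm{KL}(R_Z\|\pi)},\ Ke^{-m\mathrm{KL}(R\|\pi\otimes P_0)}\right\}.
$$
If $\|R_X-\nu\|_\infty\le1/m$, compactness shows that the maximum in the definition of $I_\kappa$ is at least $I_\kappa-o(1)$ at $R$. For $m\ge(1+\varepsilon)\log K/I_\kappa$, the display is then exponentially small in $m$. There are only polynomially many types, so $\Delta^*<(1+\varepsilon)\log K/I_\kappa$ for large $n$.

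Now let $m=\lfloor(1-\varepsilon)\log K/I_\kappa\rfloor$. Round a minimizer to a joint type $R$ with $\|R_X-\nu\|_\infty\le1/m$, rounding the $X$-marginal first. The number of modules with latent type $R_Z$ is binomial, with mean
$$
N_1e^{-m\mathrm{KL}(R_Z\|\pi)+o(m)}\ge K^{\kappa\varepsilon+o(1)}.
$$
It is therefore at least half its mean with probability tending to one.

Given the latent states, each stream in these modules has joint type $R$ independently, with probability
$$
\exp\big\{-m[\mathrm{KL}(R\|\pi\otimes P_0)-\mathrm{KL}(R_Z\|\pi)]+o(m)\big\}.
$$
The conditional expected number of such streams is at least $K^{\varepsilon+o(1)}$. So one exists with probability tending to one, and $\Delta^*\ge m$ for large $n$. $\square$

### A.5 Proof of Theorem 4.1

By Proposition 4.2(i), $\Delta^*$ is of exact order $\log K$.

**Part (i).** Let $m=\lfloor(1+\varepsilon/2)\Delta^*\rfloor$ and $g=\lfloor\varepsilon\Delta^*/2\rfloor$, so that $g+m\le\Delta$. Take $\delta$ from Lemma A.2 with $\varepsilon/8$ in place of $\varepsilon$. For large $n$, the length $m'=\lfloor(1-\varepsilon/8)m\rfloor$ exceeds $\Delta^*$.

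Suppose that $\mathbb P(D_m\le\delta)\ge1/2$ for some large $n$. Lemma A.2, with each $t_k$ within $1/m'$ of $\nu_k$, gives $\mathbb P(D_{m'}\le1/m')\ge1/2$. This contradicts the maximality of $\Delta^*$.

So $\mathbb P(D_m\le\delta)<1/2$ for all large $n$, and (A.4) gives $\mathbb P(D_m\le\delta/2)\to0$. Lemma A.1 now applies, with $L=|\mathcal X|$ and $\delta/2$ in place of $\delta$.

**Part (ii).** Take $\delta$ from Lemma A.2, and put $m=\Delta^*$ and $m'=\lfloor(1-\varepsilon)m\rfloor\ge\Delta$. For large $n$ we have $1/m\le\delta$, so $\mathbb P(D_m\le\delta)\ge1/2$.

**Step 1: reduction to tests of one stream.** Let $F$ denote the first $\tau$ rows, with their true law. For $k\ge2$ and $y\in\mathcal X^{n-\tau}$, define
$$
\psi_k(y)=\max_z\ \mathbb P\big(k\notin\mathcal C(F,z)\big).
$$
The maximum is over all $(n-\tau)\times K$ arrays $z$ with $k$-th column $y$. The probability is over $F$ and any randomization of $\mathcal C$. Let $z_k(y)$ be a maximizer.

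Let $W\sim\nu_k^{\otimes(n-\tau)}$ be independent of $F$. The array $(F,z_k(W))$ satisfies Assumption 1 with the pair $(\tau,k)$. Validity therefore gives $\mathbb E\psi_k(W)\le\alpha$.

For $y\in\mathcal X^{m'}$, put
$$
\bar\psi_k(y)=\mathbb E\,\psi_k(y_1,\dots,y_\Delta,W_{\Delta+1},\dots,W_{n-\tau}).
$$
Its mean under $\nu_k^{\otimes m'}$ is at most $\alpha$. Under that law, the types within $\delta$ of $\nu_k$ have total probability at least $1-2|\mathcal X|e^{-2m'\delta^2}$. Hence there is such a type $t_k$ over whose sequences $\bar\psi_k$ has average at most
$$
\alpha'=\frac{\alpha}{1-2|\mathcal X|e^{-2m'\delta^2}}=\alpha+o(1).
$$

**Step 2: some stream defeats its test.** Return to the true law. Let $Y$ consist of the non-root entries in rows $\tau+1,\dots,\tau+\Delta$, followed by $m'-\Delta$ fresh draws from $Q$. Let $k^\circ$ be the smallest $k$ such that column $k$ of $Y$ has type $t_k$. By Lemma A.2, $k^\circ$ exists with probability $1-o(1)$.

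The rows $F$ are independent of $Y$ and of all rows after $\tau$. On the event $\{k^\circ=k\}$, we therefore have
$$
\mathbb P\big(\mathcal C\subseteq\{1\}\mid Y,\text{ rows after }\tau\big)\le\psi_k(X_{\tau+1,k},\dots,X_{n,k}).
$$
Since the configuration is synchronous, the entries of stream $k$ after time $\tau+\Delta$ are i.i.d. from $\nu_k$ and independent of $Y$. Averaging over them turns the right side into $\bar\psi_k(Y_{1,k},\dots,Y_{m',k})$.

Finally, the event $\{k^\circ=k\}$ is invariant under permutations of the rows of $Y$. Given this event, column $k$ is uniform over the sequences of type $t_k$. It follows that
$$
\mathbb P(\mathcal C\subseteq\{1\})\le\alpha'+\mathbb P(k^\circ\text{ does not exist})=\alpha+o(1).\qquad\square
$$

### A.6 Proof of Theorem 5.1

For a bounded measurable function $\varphi$, write
$$
h_\varphi(z)=\log\int e^{\varphi(x)}P_0(dx\mid z),\qquad H(\varphi)=\int h_\varphi\,d\pi .
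$$
We need the following form of a standard duality.

**Lemma A.3.** *We have $I=\sup_\varphi\{\nu(\varphi)-H(\varphi)\}$, where $\varphi$ ranges over finite linear combinations of the indicators $\mathbf 1_{B_\ell}$.*

*Proof.* Let $S(\nu')$ be the infimum in (5.1) with $\nu'$ in place of $\nu$. Set $S=\infty$ at finite signed measures that are not probability measures. Then $S$ is convex, and $S(\mu)=0$.

The function $S$ is also weakly lower semicontinuous. Indeed, the probability measures form a closed, metrizable set. If $\nu'_j\to\nu'$, then couplings of $\pi$ with the $\nu'_j$ are tight, their limit points couple $\pi$ with $\nu'$, and relative entropy is lower semicontinuous.

By the chain rule and the Gibbs variational formula, for bounded continuous $\varphi$,
$$
\sup_{\nu'}\{\nu'(\varphi)-S(\nu')\}=\sup_{R:\,R_Z=\pi}\left\{\int\varphi(x)\,dR-\mathrm{KL}(R\|\pi\otimes P_0)\right\}=H(\varphi).
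$$
A proper, convex, lower semicontinuous function equals its biconjugate (the Fenchel–Moreau theorem). So the claimed formula holds with $\varphi$ ranging over bounded continuous functions. The same display shows that $\nu(\varphi)-H(\varphi)\le I$ for every bounded measurable $\varphi$.

If $|\varphi|\le M$, then $\varphi$ can be approximated in $L^1(\mu+\nu)$ by combinations $\varphi'$ of the $\mathbf 1_{B_\ell}$ with $|\varphi'|\le M$. Since $|H(\varphi)-H(\varphi')|\le e^{2M}\mu(|\varphi-\varphi'|)$, the lemma follows. $\square$

**Part (i).** Let $m=\lfloor(1+\varepsilon/2)\log K/I\rfloor$ and $g=\lfloor\varepsilon\log K/(2I)\rfloor$. Fix $I'$ with $I/(1+\varepsilon/2)<I'<I$. By Lemma A.3, there are $\varphi=\sum_{\ell\le L}a_\ell\mathbf 1_{B_\ell}$ and $\zeta>0$ such that
$$
\nu(\varphi)-H(\varphi)\ge I'+2\zeta .
$$
Enlarge $L$ so that $\|\mu-\nu\|_L$ and $\|\mu_1-\nu_1\|_L$ are both positive. Choose $\delta>0$ below both, with $\delta\sum_\ell|a_\ell|\le\zeta$.

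Consider the rows $(\tau+g,\tau+g+m]$. With probability tending to one, the average of $h_\varphi(Z_i)$ over these rows is at most $H(\varphi)+\zeta$. Condition on such latent states.

If the empirical law of stream $k\ge2$ on these rows is within $\delta$ of $\nu$ in $\|\cdot\|_L$, then $\sum_i\varphi(X_{i,k})\ge m(\nu(\varphi)-\zeta)$. By Chernoff's bound, this has conditional probability at most
$$
\exp\Big\{-m(\nu(\varphi)-\zeta)+\sum_ih_\varphi(Z_i)\Big\}\le e^{-mI'}.
$$
Since $Ke^{-mI'}\to0$, condition (A.1) holds and Lemma A.1 applies.

**Part (ii).** We use a truncated second moment argument (see Ingster and Suslina, 2003). Choose $R$ in (5.1) whose cost $I''$ satisfies $(1-\varepsilon)I''<(1-\varepsilon/2)I$. Let $f=dR/d(\pi\otimes P_0)$. Since $R_Z=\pi$, the measure $f(z,x)P_0(dx\mid z)$ is a probability measure for $\pi$-almost every $z$.

For $k\ge2$, define $\mathbb P^{(k)}$ like the true law, except that stream $k$ is drawn from this kernel in rows $\tau,\dots,\tau+\Delta$. Since $R_X=\nu$, stream $k$ is then i.i.d. from $\nu$ from row $\tau$ onward. So $\mathbb P^{(k)}\in\mathcal P_{\rm row}$, with changepoints $\tau-1$, $\tau$ and $\tau+\Delta$, and its unique root is $k$.

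The density of $\mathbb P^{(k)}$ with respect to the true law, latent states included, is
$$
\Lambda_k=\prod_{i=\tau}^{\tau+\Delta}f(Z_i,X_{i,k}).
$$
Put $M=K^{1-\varepsilon/2}$ and $\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le M\}$.

Under $\mathbb P^{(k)}$, $\log\Lambda_k$ is a sum of $\Delta+1$ i.i.d. integrable terms with mean $I''>0$. By the strong law, the maximum of the first $N$ partial sums of such terms is $(I''+o(1))N$ almost surely. Taking $N=\lfloor(1-\varepsilon)\log K/I\rfloor+1$ gives
$$
\mathbb E\Lambda'_k=\mathbb P^{(k)}(\Lambda_k\le M)\to1 .
$$

Given the latent states, the $\Lambda'_k$ are i.i.d. Their conditional mean is at most one and has expectation tending to one, so it tends to one in $L^1$. Their conditional variance is at most $M=o(K)$. Hence $\bar\Lambda=(K-1)^{-1}\sum_{k\ge2}\Lambda_k'$ tends to one in $L^1$, and
$$
\begin{aligned}
\mathbb P(\mathcal C\subseteq\{1\})&\le\mathbb E\big[\bar\Lambda\,\mathbf 1\{\mathcal C\subseteq\{1\}\}\big]+o(1)\\
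&\le\frac1{K-1}\sum_{k\ge2}\mathbb P^{(k)}(k\notin\mathcal C)+o(1)\le\alpha+o(1).\qquad\square
\end{aligned}
$$

### A.7 Proof of Proposition 6.1

For $l<K$, let $M_l$ be the law of a stream that changes from $\mu$ to $\nu$ after time $\tau+\Delta+1$. Let $M_K$ be the law of one that changes after time $\tau+\Delta$.

Under $\mathbb P_j$, each stream $l\ne j$ has law $M_l$. Stream $j$ has density
$$
\Lambda_j=\prod_{i=\tau+1}^{\tau+\Delta+1}\frac{d\nu}{d\mu}(X_{i,j})
$$
with respect to $M_j$. As in the previous proof, the event $G_j=\{\Lambda_j\le K^{1-\varepsilon/2}\}$ has $\mathbb P_j$-probability $1-o(1)$, uniformly in $j$.

Put $h=K^{1-\varepsilon/2}/(K-1)$, which tends to zero, and define
$$
\Gamma=\frac1{(1+h)(K-1)}\sum_{j<K}\mathbb P_j(\,\cdot\cap G_j).
$$
This measure has total mass $\omega<1$. Its marginal $\Gamma_l$ on stream $l$ satisfies $\Gamma_l\le M_l$ for every $l$. Therefore
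$$
\mathbb P^\circ=\Gamma+(1-\omega)^{1-K}\bigotimes_{l=1}^K(M_l-\Gamma_l)
$$
is a probability measure with stream marginals $M_1,\dots,M_K$. It belongs to $\mathcal P_{\rm marg}$, and its unique root is $K$. Coverage gives
$$
\alpha\ge\mathbb P^\circ(K\notin\mathcal C)\ge\Gamma(K\notin\mathcal C)\ge\frac1{K-1}\sum_{j<K}\mathbb P_j(\mathcal C\subseteq\{j\})-o(1).\qquad\square
$$
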